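# Sharp Welfare Guarantees for Day-Ahead Offer Caps on Competitive Energy Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

*Problem definition:* Qin, Lestas and Xu showed that honest storage offers can be arbitrarily high when prices are unlimited. Their bound for limited prices approaches the price ceiling over long horizons. We ask how much lower an offer cap can be set using only day-ahead prices, and how much of the storage's contribution to welfare is then lost.

*Methodology/results:* We study price-taking storage with one-way efficiency $\eta$ and discharge cost $c$. It starts empty and faces independent prices whose means are the nonnegative day-ahead prices. We determine the share of its contribution that a cap preserves in the worst case over distributions, durations and horizons, with no price floor fixed in advance. Let $\rho(x)=c+x/\eta^2$. A cap at $\rho$ of the deterministic, non-withholding offer guarantees exactly one third. A cap at $\rho$ of the highest remaining day-ahead price guarantees exactly one half, and no bounded cap computed from day-ahead prices does better. Among continuous nondecreasing markups, $\rho$ is the exact threshold: larger markups have the same guarantees, and all others guarantee nothing.

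*Managerial implications:* A regulator can protect a fixed share of an honest bidder's contribution without knowing its uncertainty model. For these two families of caps, the condition is that the cap leaves room for a full round trip above its reference price.

## 1 Introduction

Storage offers reflect opportunity costs that a system operator cannot observe. Operators still need a reference level against which to mitigate them. The California Independent System Operator (CAISO) builds a default storage bid from energy, variable and opportunity costs [3], and was revising this design in 2026 [4]. A reference level that is too low forces honest storage to sell energy that the system will need later.

Qin, Lestas and Xu [1] formalized this difficulty. They define withholding as offering above the bid derived from deterministic day-ahead prices. They show that price uncertainty can make honest offers unbounded, and they bound the offers when prices have a floor and a ceiling. They propose that bound as a basis for regulation and argue that withholding can improve welfare.

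Their bound leaves room for every honest offer, and with a constant mean above the floor it tends to the price ceiling. Their welfare result does not say how much withholding is worth. We address both points by asking what is lost when a cap is low enough to bind.

Our results concern initially empty, price-taking storage under independent prices with nonnegative means, except where stated. The contributions are as follows.

1. We determine the worst-case effect of every continuous nondecreasing markup on the non-withholding offer. It guarantees exactly $1/3$ of the storage's contribution if it is at least $\rho(x)=c+x/\eta^2$, and $0$ otherwise.
2. We quantify the value of withholding. Without losses or discharge cost, it can at most triple the contribution, and this is tight. With any loss or discharge cost, it can account for the entire contribution.
3. We prove the same dichotomy, with $1/2$ in place of $1/3$, for markups on the highest remaining day-ahead price. Without a fixed price floor, no bounded cap based on day-ahead prices guarantees more.
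4. For dependent conditions and storage of any size, we construct bids that respect a modified cap and achieve half of the optimal cost saving. This result uses a finite scenario tree and convex nondecreasing generation costs.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the results, Section 5 gives a numerical example, and Section 6 concludes. All proofs are in the Appendix.

## 2 Backgrounds

### 2.1 Economic Withholding and Bid Bounds

Harvey and Hogan [2] explained why energy-limited resources withhold even under competition. The model and the non-withholding baseline used here come from [1]. Yinjun-Wang and Udell [6] later found that uncertainty raises sell bids when energy is scarce and can lower them when it is abundant.

The closest work on caps is by Qi and Xu [5]. They derive bid bounds from a chance-constrained dispatch, which requires the operator to model net-load uncertainty. They show that the bounds cover hindsight marginal costs with a chosen confidence, and they evaluate welfare by simulation. We use only mean prices and prove worst-case welfare guarantees with matching examples. We know of no earlier guarantee of this kind for a binding storage offer cap.

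### 2.2 Worst-Case Guarantees for Storage

Anunrojwong et al. [7] and Jiang et al. [8] bound the welfare lost when storage behaves strategically. We bound the loss that mitigation imposes on storage that behaves competitively.

The recursion for the marginal value of stored energy is known [1, 9, 10], and we rederive the form we need. The break-even price $c+x/\eta^2$ is also standard in default-bid design [3]. Our contribution is its role as an exact threshold.

Splitting a price into a threshold and an excess is a familiar step in prophet inequalities [11]. The constants $1/2$ and $1/3$ also occur for trading prophets [12, 13]. Those results compare an online trader with a clairvoyant one. We compare two online bidders, one of which faces a cap.

## 3 Formulation and Preliminaries

### 3.1 Preliminary and Assumptions

We use the model of [1] with period length one. The storage has power limit $P>0$, capacity $E>0$, efficiency $\eta\in(0,1]$ and discharge cost $c\ge0$. We assume the following.

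1. The storage is a price taker.
2. The real-time prices $\lambda_1,\dots,\lambda_T$ are independent and integrable. Their means $\mu_t\ge0$ are the day-ahead prices. The storage knows the distributions, and the regulator knows only the means. Real-time prices may be negative.
3. The storage starts empty. Its end-value function $V_T$ is concave, nondecreasing and Lipschitz, with $V_T(0)=0$.

As in [1, Section 4.4], we regard the storage as small and prices as marginal system costs. Its expected profit then measures its contribution to welfare. Subsection 4.5 relaxes Assumptions 1 and 2.

### 3.2 Storage Bidding Model

At state of charge (SoC) $e$ and price $\lambda$, the storage either discharges $p$ or charges $b$, where

$$0\le p\le\bar p(e):=\min\{P,\eta e\},\qquad 0\le b\le\min\{P,(E-e)/\eta\}.$$

It does not discharge at negative prices. For a concave Lipschitz function $W$ on $[0,E]$, define

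$$Q_W(e\mid\lambda)=\max_{p,b}\big\{(\lambda-c)p-\lambda b+W(e-p/\eta+\eta b)\big\},\qquad \mathcal B_tW(e)=\mathbb E\,Q_W(e\mid\lambda_t).$$

Lowercase letters denote right derivatives, and relations between derivatives hold almost everywhere. The maximum is attained by submitting the offer and charge-bid curves

$$o(p)=\big[c+w(e-p/\eta)/\eta\big]^+,\qquad d(b)=\eta\,w(e+\eta b).\tag{1}$$

The honest value functions satisfy $V_{t-1}=\mathcal B_tV_t$. The uncapped contribution is $S^*=V_0(0)$.

Let $V^0_t$ be the value functions obtained when each $\lambda_t$ is replaced by $\mu_t$. The *baseline offer* for the energy at SoC level $s$ is

$$o^0_t(s)=c+v^0_t(s)/\eta\ \ge\ c.$$

This is the deterministic offer against which [1, Section 3.4] measures withholding.

### 3.3 Offer Caps

A *cap* is a family of bounded nonincreasing functions $\bar o_t:(0,E)\to[0,\infty)$. Energy at level $s$ must be offered at no more than $\bar o_t(s)$, so it clears whenever the price is higher.

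**Definition 1. Compliance.** A nonanticipative policy complies with the cap if, in every period, $p_t$ is at least the length of

$$\{p\in(0,\bar p(e_{t-1})):\ \bar o_t(e_{t-1}-p/\eta)<\lambda_t\}.$$

We write $S$ for the supremum of expected profit over complying policies.

The storage is otherwise free to reoptimize, including its charging. Our negative results hold for all complying policies. Our positive results use ordinary curves of the form (1).

**Definition 2. Rules and guarantees.** Fix $\eta$ and $c$. A *day-ahead rule* assigns a cap to each choice of $P,E,T,V_T$ and $\mu_1,\dots,\mu_T$. Its *guarantee* is the infimum of $S/S^*$ over these choices and over all price distributions with these means for which $S^*>0$.

A *markup* is a continuous nondecreasing function $\kappa:[0,\infty)\to[0,\infty)$. We treat the end value as one more day-ahead price, $\mu_{T+1}=\eta v_T(0)$, and put $\bar\mu_t=\max_{t<i\le T+1}\mu_i$. We study two families:

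$$\text{baseline rule: }\ \bar o_t(s)=\kappa(o_t^0(s)),\qquad\qquad\text{peak rule: }\ \bar o_t(s)=\kappa(\bar\mu_t).$$

The critical markup is the *replacement price*

$$\rho(x)=c+x/\eta^2.$$

A sale at $\rho(x)$ breaks even if the energy is bought back at $x$.

## 4 Main Results

We first give a general construction of complying bids. We then show that caps below the replacement price fail, and determine the guarantees of both families.

### 4.1 Truncated Storage Bids

**Lemma 1. Bids from truncated value functions.** *Let $W_0,\dots,W_T$ be concave and Lipschitz with $W_T=V_T$, and put $\gamma_t=\mathcal B_tW_t(0)-W_t(0)$. Suppose that, for some $k\ge0$ and all $t=1,\dots,T$,*

$$c+w_t/\eta\le\bar o_t,\qquad W_{t-1}(0)=\mathcal B_tW_t(0),\qquad 0\le\mathcal B_tW_t-W_{t-1}\le k\gamma_t.$$

*Then the bids (1) built from $W_t$ comply with the cap and earn at least $S^*/(1+k)$.*

To apply the lemma, we run the usual dynamic program and flatten the value function after each step so that it respects the cap. The number $\gamma_t$ is the expected gain from charging an empty unit in period $t$. The main task is to bound the value removed by flattening in terms of this gain.

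### 4.2 Caps Below the Replacement Price

**Proposition 1. Complete loss.** *Suppose $\eta<1$ or $c>0$. Let $x>0$ and $0\le a<\rho(x)$. There is a distribution on three positive prices, with mean $x$, that has the following property. If prices are drawn independently from it, $V_T=0$, and the cap never exceeds $a$, then $S=0$ for all $P,E,T$, while $S^*>0$ for all sufficiently large $T$.*

The example needs neither extreme prices nor long storage duration. Two of its prices lie just above and just below break-even. Uncapped storage waits for the higher one. Capped storage must sell at both, so the gains and losses cancel.

### 4.3 Caps Based on the Non-Withholding Offer

**Theorem 1. One third or nothing.** *Under Assumptions 1–3, for every $\eta\in(0,1]$ and $c\ge0$, the baseline rule with markup $\kappa$ has guarantee exactly $1/3$ if $\kappa(x)\ge\rho(x)$ for all $x\ge c$. Otherwise its guarantee is $0$.*

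The positive part rests on the next lemma. Write $C=\eta P$ and $D=P/\eta$ for the largest one-period rise and fall in SoC, and $\operatorname{med}$ for the median. We extend every marginal value by $+\infty$ on $s\le0$ and by $-\infty$ on $s\ge E$. The expression $v_T(0)$ always means the finite right derivative.

**Lemma 2. Total excess marginal value.** *For every concave Lipschitz $W$,*

$$\int_0^E\Big[(\mathcal B_tW)'(s)-\operatorname{med}\big(w(s+C),\,\mu_t/\eta,\,w(s-D)\big)\Big]^+ds\ \le\ 2\big(\mathcal B_tW(0)-W(0)\big).$$

The median is the marginal value that would result if stored energy traded at the known price $\mu_t/\eta$ in both directions. Uncertainty can raise the marginal value above it without limit. Lemma 2 shows that it then also creates a charging gain of at least half the total increase.

The matching example has three blocks. Energy is cheap in the first. In the second, the mean price is zero, but the price is usually high and occasionally crashes. In the third, the price is certainly high. The baseline expects to refill for free in the second block, so its cap prevents the storage from filling up in the first. Uncapped storage earns three asymptotically equal amounts: from crashes, from second-block sales and from third-block sales. Capped storage essentially keeps only the first.

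Taking $\kappa(x)=x$ makes the welfare claim of [1, Section 4.4] quantitative.

**Corollary 1. The value of withholding.** *Suppose offers may not exceed the baseline. If $\eta=1$ and $c=0$, then $S^*\le3S$, and the factor $3$ is best possible. For every other $(\eta,c)$, there are instances with $S=0<S^*$.*

### 4.4 Caps Based on the Day-Ahead Peak

**Theorem 2. One half is optimal.** *Under Assumptions 1–3, for every $\eta\in(0,1]$ and $c\ge0$, the peak rule with markup $\kappa$ has guarantee exactly $1/2$ if $\kappa(x)\ge\rho(x)$ for all $x\ge0$. Otherwise its guarantee is $0$. No day-ahead rule has a guarantee above $1/2$.*

Thus the cap $c+\bar\mu_t/\eta^2$ is optimal in the worst case, although it ignores the SoC and the storage duration. The proof uses an inequality that holds for each price realization.

**Lemma 3. Comparison with empty storage.** *Let $W$ be concave and Lipschitz with slope at most $U\ge0$. Suppose discharging earns $f(p)\le\lambda p$ and charging costs $g(b)\le\lambda b$, where $f$ and $g$ are continuous and vanish at zero. Let $Q(e)$ be the best one-period payoff plus $W$ of the resulting SoC. With $\bar p=\bar p(e)$,*

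$$Q(e)-Q(0)\le\Gamma+\lambda\bar p+U(e-\eta\bar p),\qquad \Gamma:=\max_{0\le b\le\bar p}\{W(\eta b)-W(0)-g(b)\}.$$

*Moreover, $0\le\Gamma\le Q(0)-W(0)$.*

The examples that limit the guarantees to $1/3$ and $1/2$ use rare, deep price drops. With a known floor, a higher cap gives a better guarantee.

**Corollary 2. Caps under a price floor.** *Suppose also that all prices are at least $\underline\lambda$. Let $M\ge\bar\mu_0$ and $M>\underline\lambda$. The constant cap $\rho(M)$ gives*

$$S\ge\frac{S^*}{1+\alpha},\qquad \alpha=\frac{\bar\mu_0-\underline\lambda}{M-\underline\lambda}.$$

We do not claim that this is sharp for $\alpha<1$.

**Remark 1. Positive prices.** For $\eta=1$ and additive markups $\kappa(x)=x+a$ with $a\ge c$, the guarantees $1/3$ and $1/2$ remain exact when all prices are required to be positive. See Appendix A.6.

### 4.5 Dependent Prices and Large Storage

We now replace Assumptions 1 and 2. Information is revealed on a finite scenario tree, with arbitrary dependence, and $\mathbb E_t$ denotes expectation given the period-$t$ node. At that node, generation cost is a convex, nondecreasing and differentiable function $G_t(b-p)$ of the storage's net load. The period-$t$ bids and cap may depend on the node. The market clears one period at a time by minimizing generation cost plus the storage's bid cost.

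Let $S^*$ be the largest expected saving

$$\mathbb E\Big[\sum_{t}\big(G_t(0)-G_t(b_t-p_t)-cp_t\big)+V_T(e_T)\Big]$$

over nonanticipative dispatch policies. Define

$$M_T=\eta v_T(0),\qquad M_{t-1}=\max\{\mathbb E_{t-1}G_t'(P),\ \mathbb E_{t-1}M_t\}.$$

**Theorem 3. One half at any size.** *In this setting, under Assumption 3, there are bids of the form (1) whose offers never exceed $\rho(M_t)$ and whose dispatch saves at least $S^*/2$ in expectation.*

With independent periods and $V_T=0$, the number $M_t$ is the highest remaining expected price when the storage charges at full power. The theorem shows that the cap leaves room for good bids. It does not assert that a large owner would choose them.

## 5 Numerical Example

Take $\eta=1$, $T=24$ and $V_T=0$. In USD/MWh, let the discharge cost be $25$, every day-ahead price be $26$, and the price limits be $5$ and $150$. These values are close to those simulated in [1]. The figures below follow directly from the formulas.

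The bound in [1, Theorem 2] on the first offer is

$$25+125\big(1-(124/145)^{23}\big)\approx147.$$

For all independent prices with these means and limits, a cap of $72$ preserves at least two thirds of the contribution, by Corollary 2. A cap of $\rho(26)=51$ preserves at least half.

Now let the price be $20$, $41$ or $49$ with probabilities $0.76$, $0.12$ and $0.12$, so that its mean is $26$. Uncapped storage that buys at $20$ in period 1 can wait for $49$. It expects to earn $24(1-0.88^{23})-20\approx2.7$ per MWh. Under a cap of $40$, it must also sell at $41$. Its average sale price is then at most $45$, which only covers the purchase and discharge costs. A cap more than 50% above every day-ahead price therefore removes the whole contribution.

## 6 Conclusion

We determined the worst-case guarantees of two families of offer caps for initially empty, price-taking storage under independent prices. Both families have the replacement price as their exact threshold. At or above it, the baseline rule guarantees one third and the peak rule guarantees one half. Without a fixed price floor, a better guarantee from a bounded cap requires information beyond day-ahead prices.

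The examples attaining $1/3$ and $1/2$ use long durations and skewed distributions. We have not determined the best constants for a fixed duration, for Gaussian forecasts, or for higher caps under a fixed floor. We also measure only the cost of a cap to honest storage. Weighing that cost against the manipulation it prevents requires a strategic model.

## References

1. X. Qin, I. Lestas and B. Xu. Economic capacity withholding bounds of competitive energy storage bidders. arXiv:2403.05705. Section numbers refer to the revised version.
2. S. M. Harvey and W. W. Hogan. Market power and withholding. Working paper, 2001.
3. California ISO. Energy storage and distributed energy resources: Storage default energy bid. Final proposal, October 2020.
4. California ISO. Storage design and modeling: Straw proposal on default energy bids, uplift, and state-of-charge management topic groups. July 2026.
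5. N. Qi and B. Xu. Locational energy storage bid bounds for facilitating social welfare convergence. arXiv:2502.18598.
6. V. Yinjun-Wang and M. Udell. Battery bidding under price uncertainty in wholesale electricity markets. arXiv:2606.14050.
7. J. Anunrojwong, S. R. Balseiro, O. Besbes and B. Xu. Battery operations in electricity markets: Strategic behavior and distortions. arXiv:2406.18685.
8. Z. Jiang, X. Nie and S. Skoulakis. The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660.
9. A. Faghih, M. Roozbehani and M. A. Dahleh. On the economic value and price-responsiveness of ramp-constrained storage. arXiv:1211.1696.
10. N. Zheng, J. Jaworski and B. Xu. Arbitraging variable efficiency energy storage using analytical stochastic dynamic programming. *IEEE Transactions on Power Systems*, 2022.
11. E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 1984.
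12. J. Correa, A. Cristi, P. Dütting, M. Hajiaghayi, J. Olkowski and K. Schewior. Trading prophets. *ACM Conference on Economics and Computation*, 2023.
13. Y. Azar, N. Buchbinder, R. Levin and O. Vardi. Trading prophets with initial capital. Preprint, 2025.

## Appendix

### A.1 One-Period Formulas

As a function of the energy withdrawn, the period payoff has slope $\lambda/\eta$ on $[-C,0]$. If $\lambda\ge0$, it continues with slope $\eta(\lambda-c)\le\lambda/\eta$ on $[0,D]$. It is therefore concave, and so are $Q_W(\cdot\mid\lambda)$ and $\mathcal B_tW$.

Optimizing discharge and charge separately gives

$$Q_W(e\mid\lambda)=W(e)+\mathbf 1_{\lambda\ge0}\int_{e-D}^{e}\big(\eta(\lambda-c)-w(s)\big)^+ds+\int_e^{e+C}\big(w(s)-\lambda/\eta\big)^+ds.$$

At most one of the last two terms is nonzero, because $w$ is nonincreasing. The extension of $w$ by $\pm\infty$ enforces the SoC limits. Put

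$$A(z)=\mathbb E\big[\mathbf 1_{\lambda_t\ge0}(\eta(\lambda_t-c)-z)^+\big],\qquad B(z)=\mathbb E(z-\lambda_t/\eta)^+,$$

with $A(+\infty)=B(-\infty)=0$. Taking expectations and differentiating yields

$$(\mathcal B_tW)'(s)=w(s)+A(w(s))-A(w(s-D))+B(w(s+C))-B(w(s)),\tag{2}$$

so $\mathcal B_tW$ is Lipschitz. Evaluating at $e=0$ instead yields

$$\mathcal B_tW(0)-W(0)=\int_0^CB(w(s))\,ds.\tag{3}$$

For $z_1\le z_2\le z_3$, with $z_2$ and $y$ finite, we also have

$$\operatorname{med}(z_1,y,z_3)=z_2+(y-z_2)^+-(y-z_3)^++(z_1-y)^+-(z_2-y)^+.\tag{4}$$

We next apply (2) to the baseline. Let $z_1,z_2,z_3$ be the values of $v_t^0$ at $s+C$, $s$ and $s-D$. With $y=\mu_t/\eta\ge0$ and $y'=\eta(\mu_t-c)\le y$,

$$v^0_{t-1}(s)=z_2+(y'-z_2)^+-(y'-z_3)^++(z_1-y)^+-(z_2-y)^+.$$

This lies between $\min\{z_2,y\}$ and $\max\{z_2,y'\}$. Since $v_T\ge0$, induction gives

$$c\le o^0_{t-1}(s)\le\max\{o^0_t(s),\mu_t\}.\tag{5}$$

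Replacing $y$ by $y'$ in the last two terms can only lower their sum. By (4), $v^0_{t-1}(s)\ge\operatorname{med}(z_1,y',z_3)$. Applying the increasing map $z\mapsto c+z/\eta$ gives

$$o^0_{t-1}(s)\ge\operatorname{med}\big(o^0_t(s+C),\ \mu_t,\ o^0_t(s-D)\big).\tag{6}$$

### A.2 Proof of Lemma 1

The offers (1) are at most the cap, so the policy complies. Given the past, the expected period-$t$ payoff plus $W_t(e_t)$ equals $\mathcal B_tW_t(e_{t-1})$, which is at least $W_{t-1}(e_{t-1})$. Summing over $t$ shows that the policy earns at least $W_0(0)=\sum_t\gamma_t$.

The operator $\mathcal B_t$ is monotone and commutes with adding constants. Backward induction therefore gives $V_t\le W_t+k\sum_{i>t}\gamma_i$. Hence $S^*\le(1+k)W_0(0)$. ∎

### A.3 Proof of Lemma 2 and the Guarantee of One Third

Let $y=\mu_t/\eta$, and let $\gamma$ be the quantity in (3). Define

$$K(z)=A(z)-(y-z)^+,\qquad J(z)=B(z)-(z-y)^+,$$

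with $K(+\infty)=J(-\infty)=0$. By (2) and (4), the expression inside the positive part in Lemma 2 is $F_1(s)+F_2(s)$, where

$$F_1(s)=K(w(s))-K(w(s-D)),\qquad F_2(s)=J(w(s+C))-J(w(s)).$$

It suffices to show that $\int_0^EF_i^+\le\gamma$ for $i=1,2$.

*Step 1: pointwise bounds.* Jensen's inequality gives $0\le J\le B$. With $Y=\lambda_t/\eta$ and $z$ finite,

$$z+\mathbf 1_{\lambda_t\ge0}(\eta(\lambda_t-c)-z)^+\le\max\{z,\eta^2Y\}\le\eta^2\max\{z,Y\}+(1-\eta^2)z^+.$$

Taking expectations and using $y\ge0$,

$$z+A(z)\le\eta^2(y+B(z))+(1-\eta^2)z^+\le\eta^2B(z)+\max\{y,z\}.$$

Thus $K\le\eta^2B$.

*Step 2: one sign change.* The slopes of $A$ lie in $[-1,0]$ and those of $B$ lie in $[0,1]$. So $K$ and $J$ are nondecreasing below $y$ and nonincreasing above it. Let $s^*=\sup\{s:w(s)\ge y\}$. Since $w$ is nonincreasing, $K\circ w$ and $J\circ w$ are nondecreasing before $s^*$ and nonincreasing after it.

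It follows that $F_1$ is nonnegative for $s<s^*$, nonincreasing on $(s^*,s^*+D)$, and nonpositive afterward. The same holds for $F_2$ with the interval $(s^*-C,s^*)$. Each $F_i$ is therefore nonnegative up to some $x_i\in[0,E]$ and nonpositive beyond it, almost everywhere. Hence $\int_0^EF_i^+=\int_0^{x_i}F_i$.

*Step 3: telescoping.* The function $\beta=B\circ w$ is nonnegative and nonincreasing on $(0,\infty)$, and $\int_0^C\beta=\gamma$. Since $K\circ w=0$ on $s\le0$ and $D/C=1/\eta^2\ge1$,

$$\int_0^{x_1}F_1=\int_{(x_1-D)^+}^{x_1}K\circ w\ \le\ \eta^2\int_0^D\beta\ \le\ \eta^2\frac DC\int_0^C\beta=\gamma.$$

Similarly,

$$\int_0^{x_2}F_2=\int_{x_2}^{x_2+C}J\circ w-\int_0^CJ\circ w\ \le\ \int_{x_2}^{x_2+C}\beta\ \le\ \gamma.$$

This proves Lemma 2. ∎

Now suppose $\kappa\ge\rho$ on $[c,\infty)$. Put $u_t=o^0_t/\eta$, so that $c+u_t/\eta=\rho(o_t^0)\le\bar o_t$. Starting from $W_T=V_T$, define

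$$W_{t-1}(0)=\mathcal B_tW_t(0),\qquad w_{t-1}=\min\{(\mathcal B_tW_t)',\,u_{t-1}\}.$$

Each $w_t$ is bounded and nonincreasing on $(0,E)$, and $w_t\le u_t$. At $t=T$, the last inequality follows from $v_T\ge0$. By (6) and monotonicity of the median,

$$u_{t-1}(s)\ge\operatorname{med}\big(w_t(s+C),\ \mu_t/\eta,\ w_t(s-D)\big).$$

Lemma 2 now gives

$$0\le\mathcal B_tW_t(e)-W_{t-1}(e)=\int_0^e\big[(\mathcal B_tW_t)'-u_{t-1}\big]^+\le2\gamma_t.$$

Lemma 1 with $k=2$ yields $S\ge S^*/3$. ∎

### A.4 Proofs of Lemma 3, the Guarantee of One Half, and Corollary 2

Every $b\le\bar p$ is feasible from the empty state, because $\bar p\le P$ and $\eta\bar p\le e$. This gives the bounds on $\Gamma$.

Suppose the optimal action at $e$ is to charge $b\ge0$. That action is also feasible at $0$. By concavity,

$$\begin{aligned}Q(e)&\le W(\eta b)-g(b)+W(e)-W(0)\\&\le Q(0)+W(\eta\bar p)-W(0)+U(e-\eta\bar p)\\&\le Q(0)+\Gamma+\lambda\bar p+U(e-\eta\bar p).\end{aligned}$$

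Suppose instead that it is to discharge $p$, and set $b=\bar p-p$. Then $\eta b\le e-p/\eta$ and $p/\eta+\eta b\ge\eta\bar p$. Since $U\ge0$,

$$\begin{aligned}Q(e)&\le\lambda p+W(\eta b)+U(e-p/\eta-\eta b)\\&\le\lambda p+Q(0)+\lambda b+U(e-\eta\bar p).\end{aligned}$$

As $p+b=\bar p$ and $\Gamma\ge0$, this proves Lemma 3. ∎

For the peak rule with $\kappa\ge\rho$, put $U_t=\bar\mu_t/\eta$. Starting from $W_T=V_T$, define

$$W_{t-1}(e)=\min\{\mathcal B_tW_t(e),\ \mathcal B_tW_t(0)+U_{t-1}e\}.\tag{7}$$

Each $W_t$ is concave with slope at most $U_t$, so its offers are at most $\rho(\bar\mu_t)$. Take expectations in Lemma 3, and use $\mu_t\le\eta U_{t-1}$ and $U_t\le U_{t-1}$:

$$\mathcal B_tW_t(e)-\mathcal B_tW_t(0)\le\mathbb E\Gamma+\mu_t\bar p+U_t(e-\eta\bar p)\le\gamma_t+U_{t-1}e.\tag{8}$$

Lemma 1 applies with $k=1$, so $S\ge S^*/2$. ∎

For Corollary 2, use (7) with $U_t=M/\eta$ for all $t$. The floor gives $\Gamma\le(M-\underline\lambda)\bar p$. By the first inequality in (8), the amount removed in (7) is at most the positive part of

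$$\mathbb E\Gamma-(M-\bar\mu_0)\bar p\ \le\ \Big(1-\frac{M-\bar\mu_0}{M-\underline\lambda}\Big)\mathbb E\Gamma\ \le\ \alpha\gamma_t.$$

Lemma 1 applies with $k=\alpha$. ∎

### A.5 Proof of Proposition 1 and the Zero Guarantees

Under the hypothesis of Proposition 1, $\rho(x)>\max\{a,x\}$. Choose $\ell\in(0,x)$ and $\delta>0$ so that $\theta=\rho(\ell)$ satisfies $\theta-\delta>\max\{a,x\}$. Put $q=(x-\ell)/(\theta-\ell)\in(0,1)$. Let the price be $\ell$ with probability $1-q$, and each of $\theta\pm\delta$ with probability $q/2$. Its mean is $x$.

Starting empty implies $\sum_tb_t\ge\sum_tp_t/\eta^2$. Every purchase costs at least $\ell$ per unit, so profit is at most

$$\sum_t(\lambda_t-\theta)p_t.$$

At both prices $\theta\pm\delta$, compliance forces $p_t=\bar p(e_{t-1})$. Since $e_{t-1}$ is independent of $\lambda_t$, these two contributions cancel in expectation. The contribution at $\ell$ is nonpositive. Staying empty complies and earns zero, so $S=0$.

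Without the cap, buy $b=\min\{P,E/\eta\}$ if $\lambda_1=\ell$, and sell $\eta^2b$ at the first price $\theta+\delta$. As $T\to\infty$, the expected profit tends to $(1-q)\eta^2b\delta>0$. This proves Proposition 1. ∎

Now suppose $a:=\kappa(x)<\rho(x)$, where $x\ge c$ for the baseline rule or $x\ge0$ for the peak rule. By continuity we may take $x>0$. If $V_T=0$ and all $\mu_t\le x$, the cap is at most $a$. For the baseline rule this follows from (5). Proposition 1 then gives guarantee zero unless $\eta=1$ and $c=0$.

For that remaining case, we use an observation valid for all $\eta$ and $c$.

**Observation.** *If $P=1$ and the price exceeds the cap in periods $1,\dots,n_0$, then every complying schedule has $e_{n_0}\le\eta$.*

Indeed, empty storage gains at most $\eta$ in one period, and storage with $0<e\le\eta$ must discharge completely.

With $\eta=1$ and $c=0$, we have $a<x$. Take $P=1$, $E=n$ and $x'\in(a,x)$. Let the price be $x'$ for $n$ periods and then $x$ for $n$ periods. Then $S^*=n(x-x')$, while any complying schedule earns at most $(x-x')e_n\le x-x'$. Letting $n\to\infty$ gives guarantee zero. ∎

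### A.6 Matching Examples for Theorems 1 and 2

Take $P=1$, $E=T$ and $V_T=0$. Given numbers $h_t\ge\mu_t$, define

$$\lambda_t=h_t-(h_t-\mu_t)\xi_t/\varepsilon.$$

Here the $\xi_t$ are independent Bernoulli variables with mean $\varepsilon$, except that $\xi_t=0$ when $h_t=\mu_t$. We call $\xi_t=1$ a *crash*. The mean price is $\mu_t$, so a day-ahead rule assigns the same cap for every $\varepsilon$.

**Lemma 4. Rare crashes.** *Suppose $h_t>\bar o_t$ for $t\le n_0$, and $0<h\le h_t\le h/\eta^2$ for $t>n_0$. Suppose also that $T-n_0\le\eta^2n_0$. Put*

$$L=\sum_{t\le n_0}h_t,\qquad H=\sum_{t>n_0}h_t,\qquad\Delta=\sum_t(h_t-\mu_t).$$

*Then*

$$\limsup_{\varepsilon\to0}S\le\Delta+L+h,\qquad\liminf_{\varepsilon\to0}S^*\ge\Delta+H-L-cT.$$

*Proof.* The profit of any policy is

$$\Pi+\sum_t(h_t-\mu_t)(b_t-p_t)\xi_t/\varepsilon,\qquad\text{where }\ \Pi=\sum_t\big((h_t-c)p_t-h_tb_t\big).$$

The second term has expectation at most $\Delta$. Equality holds if the policy charges fully at every crash, which is feasible because $E=T$. The term $\Pi$ is bounded uniformly in the policy and in $\varepsilon$. With probability at least $1-T\varepsilon$, there is no crash.

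On that event, a complying policy has $e_{n_0}\le\eta$ by the Observation. Its first $n_0$ periods contribute at most $L$ to $\Pi$. Each later period contributes at most

$$\frac{h}{\eta^2}p_t-hb_t=\frac h\eta(e_{t-1}-e_t).$$

These terms sum to at most $h$, which proves the first bound.

For the second bound, charge fully for $n_0$ periods and then discharge fully in every remaining period. This is feasible because $T-n_0\le\eta^2n_0$. If a crash occurs, switch immediately to charging fully in all remaining periods. This policy collects $\Delta$ from the second term, and has $\Pi\ge H-L-cT$ when there is no crash. ∎

Fix $n\ge1$ and let $n_0=\lceil2n/\eta^2\rceil$.

*No day-ahead rule exceeds one half.* Let $T=n_0+n$, and fix any nonnegative means. Choose $M$ above all these means and above the cap that the rule assigns. Set $h_t=M$ for $t\le n_0$ and $h_t=h\ge M$ afterward. As $h\to\infty$, the number $L$ is fixed, $H=nh$ and $\Delta=nh+O(1)$. By Lemma 4, the guarantee is at most $(n+1)/(2n)$. Letting $n\to\infty$ gives $1/2$. With A.4 and A.5, this proves Theorem 2. ∎

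*No baseline rule exceeds one third.* Let $m=\lfloor\eta^2n\rfloor$ and $T=n_0+n+m$. Define numbers independent of $h$ by

$$\pi_{n_0+1}=c,\qquad\pi_t=1+\max\{\pi_{t+1},\kappa(\pi_{t+1})\}\quad(t=n_0,\dots,1).$$

Use the following three blocks.

| Block | Length | $\mu_t$ | $h_t$ |
|---|---|---|---|
| 1 | $n_0$ | $\pi_t$ | $\pi_t$ |
| 2 | $n$ | $0$ | $h$ |
| 3 | $m$ | $h/\eta^2$ | $h/\eta^2$ |

In the deterministic problem, free charging in block 2 brings the SoC to at least $\eta n\ge m/\eta$ from any starting level. This is enough to discharge fully throughout block 3. Hence $V^0_{n_0}$ is the constant $m(h/\eta^2-c)^+$, and $o^0_{n_0}=c$. By (5) and backward induction, $o_t^0\le\pi_{t+1}$ for $t\le n_0$. The cap in block 1 is therefore at most $\kappa(\pi_{t+1})<h_t$.

Lemma 4 applies with $\Delta=nh$, $H=(n+m/\eta^2)h$ and $L$ independent of $h$. Letting $h\to\infty$ shows that the guarantee is at most

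$$\frac{n+1}{2n+m/\eta^2},$$

which tends to $1/3$ as $n\to\infty$. With A.3 and A.5, this proves Theorem 1. The first part of Corollary 1 is the case $\kappa(x)=x$. The second follows from (5) and Proposition 1 with $a=x>c$. ∎

*Proof of Remark 1.* Let $\eta=1$ and $\kappa(x)=x+a$. In either example, add a constant $z>0$ large enough to make every price positive, and take $V_T(e)=ze$. Every schedule starting empty has the same profit as before. The baseline offers, remaining peaks and caps all rise by $z$. Discharging during a crash is now allowed, but the proof of Lemma 4 used only $b_t-p_t\le1$ there. The same bounds therefore hold. ∎

### A.7 Proof of Theorem 3

At each node, put

$$f(p)=G_t(0)-G_t(-p)-cp,\qquad g(b)=G_t(b)-G_t(0).$$

By convexity, these satisfy the hypotheses of Lemma 3 with $\lambda=G_t'(P)$. The saving is concave in the energy withdrawn: it is concave on each side of zero, and its one-sided slopes at zero satisfy $G_t'(0)/\eta\ge\eta(G_t'(0)-c)$.

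Thus $Q$ is concave when $W$ is. It is also nondecreasing when $W$ is, because fuller storage can copy any action, charging less if it reaches capacity. Clearing the market with the bids (1) attains $Q$.

Let $\mathcal B_tW_t=\mathbb E_{t-1}Q$ and $U_t=M_t/\eta$, and define $W_t$ at each node by (7). Each $W_t$ is concave with slopes in $[0,U_t]$, so its offers are at most $\rho(M_t)$. Put $\gamma_t=\mathbb E_{t-1}[Q(0)-W_t(0)]$. Lemma 3 and the definition of $M_{t-1}$ give

$$\mathcal B_tW_t(e)-\mathcal B_tW_t(0)\le\gamma_t+\bar p\,\mathbb E_{t-1}G_t'(P)+(e-\eta\bar p)\,\mathbb E_{t-1}U_t\le\gamma_t+U_{t-1}e.$$

Hence $0\le\mathcal B_tW_t-W_{t-1}\le\gamma_t$. As in A.2, the bids save at least $W_0(0)=\mathbb E\sum_t\gamma_t$. Backward induction bounds the optimal value function at each node by $W_t+\mathbb E_t\sum_{i>t}\gamma_i$. Therefore $S^*\le2W_0(0)$. ∎
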